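# Shortlist Policy Search: Almost Sure Global Optimality When the Discontinuities Are Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a batch policy search algorithm whose performance converges almost surely to the best available in a given policy class. It tolerates partial observability and unbounded importance weights, and it needs neither continuity of the objective nor a global bound on the complexity of the class. Informally, it suffices that on each countable collection of datasets the class breaks into countably many simple pieces. The pieces may change with the collection and are not given to the algorithm. This corrects and extends the global optimality theorem of Thomas and Brunskill. We show that their theorem is false as stated, that no regularizer repairs it, and that our condition no longer suffices for any algorithm if it is imposed only on finite collections. The main limitation of our algorithm is that it is an existence result: it is measurable, but we do not claim that it is computable.

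## 1. Introduction

We study batch policy search in episodic *partially observable Markov decision processes* (POMDPs). An algorithm receives trajectories from a behavior policy and must return a member of a prescribed class of policies. We ask when its performance can be made to converge to the best performance in that class.

Thomas and Brunskill (2016b) proposed a very general answer: a consistent off-policy estimator and Lipschitz continuity on countably many pieces should be enough, even if the optimum lies at an unknown point discontinuity. Their proof has a gap, and the later guarantees known to us do not cover this situation. Those guarantees either **1)** require uniform convergence over the class, **2)** require a decomposition of the class, or a prior on it, fixed before the data arrive, or **3)** allow the algorithm to return something outside the class.

In this paper we introduce *shortlist policy search* (SPS), which has none of these restrictions. SPS uses half of the data to propose policies and the other half to choose among them. Choosing is routine. Our contribution is to prove that a good way of proposing exists, even when the pieces depend on the data and the estimator is discontinuous within each piece.

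## 2. Notation and Problem Statement

Observations and actions lie in standard Borel spaces. A trajectory $\tau$ records the observations, actions, and rewards at times $0,\dots,L$, and its return is normalized so that $G(\tau)\in[0,1]$. Policies may depend on the history. The *feasible set* is $\Pi=\{\pi_\theta:\theta\in\Theta\}$, where $\Theta$ is a nonempty standard Borel space. We write $v(\theta)$ for the expected return of $\pi_\theta$, and $v^\star=\sup_\theta v(\theta)$.

The *historical data* $D_n=(\tau_1,\dots,\tau_n)$ are independent trajectories from one known behavior policy, $\bar\pi$. At every history, each $\pi_\theta$ has a density with respect to $\bar\pi$, and these densities are jointly Borel. A *dataset* is a nonempty finite sequence of trajectories, and $\mathcal D$ is the set of all datasets.

An *algorithm* is a universally measurable map from a dataset and an independent random seed to $\Theta$. The same seed is used for all $n$. We want one algorithm whose performance converges almost surely to $v^\star$ without knowledge of the environment.

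## 3. Background: Off-Policy Policy Evaluation (OPE)

An OPE estimator is a Borel function $\hat v(\theta|D)$ on $\Theta\times\mathcal D$ that is meant to approximate $v(\theta)$. Let $\rho_\theta(\tau)$ be the product of the action densities along $\tau$, so that $v(\theta)=\mathbf E[\rho_\theta(\tau_1)G(\tau_1)]$. The *importance sampling* (IS) estimator averages $\rho_\theta G$ over the dataset (Precup et al., 2000). It is strongly consistent for each fixed $\theta$. Under suitable conditions, so is the MAGIC estimator, which also uses an approximate model (Thomas and Brunskill, 2016a). Our theorem applies to an arbitrary estimator.

## 4. Background: Batch Policy Search

*Surrogate objective policy search* (SOPS) returns a maximizer of $\hat v(\theta|D)-\lambda c(\theta)$, where $c$ is a regularizer. Thomas and Brunskill (2016b, Theorem 1) state that with $\lambda=0$ its performance converges almost surely to $v^\star$ under two assumptions. First, $\hat v$ is strongly consistent for each policy. Second, $v$ and $\hat v(\cdot|D_n)$ are Lipschitz, with constants $K$ and $\hat K$, on the parts of countable partitions of $\Pi$, and each part has countable $\delta$-covers.

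Their equation (2) infers that countably many estimates, each eventually accurate, are all accurate after a common time. This does not follow, and Section 7 gives a counterexample to the theorem.

Most valid guarantees bound a VC dimension, Natarajan dimension, or entropy of the whole class (Kitagawa and Tetenov, 2018; Athey and Wager, 2021; Zhan et al., 2021; Jin et al., 2022). For convergence alone, the universal Glivenko–Cantelli property is enough (see van Handel, 2013). Penalization handles a fixed countable union of simple classes (Benedek and Itai, 1994; Mbakop and Tabord-Meehan, 2021), and PAC-Bayesian methods use a fixed prior (Haddouche and Sakhi, 2026).

The closest work in technique is the theory of universal learning (Bousquet et al., 2021; Hanneke and Moran, 2026), from which we take VC-Littlestone (VCL) trees and the use of countable ordinal ranks. That theory concerns rates, and its learners may leave the class, which makes consistency always possible. Once the output must be feasible, consistency can be impossible (Proposition 2).

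## 5. Shortlist Policy Search (SPS)

A *proposal rule* draws a random finite sample size, reads that many fresh trajectories, and returns a random element of $\Theta$. It is *successful* in an environment if, for every $\epsilon>0$, its output has performance above $v^\star-\epsilon$ with positive probability.

SPS runs a proposal rule repeatedly on disjoint blocks of the odd-numbered trajectories. This yields independent, identically distributed candidates $\theta^{(1)},\theta^{(2)},\dots$. Given $n\ge2$ trajectories, let $m=\lfloor n/2\rfloor$. The *shortlist* contains a fixed default $\theta^{(0)}$ and those of $\theta^{(1)},\dots,\theta^{(m)}$ whose blocks have been observed. SPS returns the first member of the shortlist that maximizes

$$\tilde v_m(\theta)=\frac1m\sum_{i=1}^m\min\{\rho_\theta(\tau_{2i})G(\tau_{2i}),\,m^{1/4}\}.\tag{1}$$

Selection on held-out data is classical (Devroye, 1988).

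Our proposal rule is constructed in Appendix A. It reads finitely many datasets and picks at random one of the countably many sets of policies that are definable from them. It then samples a policy from that set, using a distribution chosen so that the policies that any further dataset rates poorly have little weight whenever they are a topologically negligible part of the set.

## 6. Theoretical Analysis of SPS

The formal statement is Theorem 1 in Appendix A. Its structural assumption is the following.

> For each countable collection of datasets and each pair of levels $a<b$, the feasible set is a countable union of cells, none of which shatters arbitrarily many of those datasets at those levels.

If no cell shatters even one dataset, as happens for piecewise Lipschitz estimators, then SPS converges almost surely to $v^\star$ in every environment where $\hat v$ is consistent in probability for each policy. For general cells we also need the probability of overestimating a fixed policy to vanish uniformly over policies. We assume nothing about the regularity of $v$, and the cells need not be measurable. With finitely many actions, Corollary 1 gives a condition on the policies alone under which SPS converges in every POMDP.

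In one respect we ask for more than Thomas and Brunskill do. The cells must serve countably many datasets at once, including datasets that the true environment may never produce. The next section shows that neither part of this requirement can be dropped.

## 7. Counterexamples

In both examples $L=0$, the actions are $0$ and $1$, and $\bar\pi$ is uniform.

In the first, the observation is a list of tags $y\in[0,1]^{\mathbb N}$, $\Theta=[0,1]$, and $\pi_\theta$ takes action $1$ exactly when $\theta$ occurs in $y$. Countably many datasets contain only countably many tags. On those datasets, the IS estimate is constant over all $\theta$ that do not occur as tags. Taking this set and the remaining singletons as cells, Theorem 1 shows that SPS converges in every environment.

**Proposition 1 (No regularizer repairs SOPS).** *For the tag class and every $c:\Theta\to\mathbb R$, there is an environment with the following properties. The IS estimator satisfies the consistency and piecewise Lipschitz assumptions of Thomas and Brunskill. Almost surely, for all large $n$ and all $\lambda\ge0$, every maximizer of $\hat v_{\rm IS}(\cdot|D_n)-\lambda c$ has performance at most $v^\star-1/8$.*

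**Proof** Since $\Theta$ is uncountable, there are distinct $\theta^\star,\theta_1,\theta_2,\dots$ with $c(\theta_j)\to c(\theta^\star)$. Let $y$ always contain $\theta^\star$, contain each $\theta_j$ independently with probability $1/2$, and contain nothing else. Action $1$ earns $1/2$ and action $0$ earns $1/4$. Then $v(\theta^\star)=1/2$, $v(\theta_j)=3/8$, and $v=1/4$ elsewhere. IS is strongly consistent. Both $v$ and the estimates are constant off the countable set of tags, so we may take $K=\hat K=0$.

Almost surely, for every $n$, infinitely many $\theta_j$ agree with all $n$ logged actions. Once action $0$ has been logged, their common estimate strictly exceeds that of $\theta^\star$. Since $c(\theta_j)\to c(\theta^\star)$, no $\lambda$ makes $\theta^\star$ a maximizer. ∎

The same construction shows that no infinite subclass of the tag class is universally Glivenko–Cantelli, so the class is not a countable union of such classes. Nor can it be replaced by a subclass, because each policy is uniquely optimal in some environment. Theorem 1 therefore reaches beyond fixed decompositions.

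In the second example, $\Theta=[0,1]^{\mathbb N}$ and $f_\theta(x)=\sum_{j\ge0}\theta_jx^j$. The observation is a point $(x,y)\in[0,1/2]\times\mathbb R$, and $\pi_\theta$ takes action $1$ exactly when $y=f_\theta(x)$. In *environment $\theta^\star$*, $x$ is uniform, $y=f_{\theta^\star}(x)$, and the reward equals the action. Distinct curves meet only finitely often on $[0,1/2]$, so $v(\theta^\star)=1$ and $v=0$ elsewhere.

**Proposition 2 (Weaker assumptions suffice for no algorithm).** *For every algorithm there is an environment $\theta^\star$ in which, almost surely, its output has performance zero for every $n$. Nevertheless:*

*(a) The IS estimates are constant on the cells of a common countable partition for any finite collection of datasets. The same holds for any countable collection of datasets generated by one of these environments.*

*(b) There is an estimator that, in each of these environments, is strongly consistent and is constant on the cells of a countable partition that does not depend on the data.*

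**Proof** Draw the coordinates of $\theta^\star$ independently and uniformly. Fix $n$, the seed, the $n$ values of $x$, the actions, and $\theta^\star_j$ for $j>n$. The data depend on $(\theta^\star_0,\dots,\theta^\star_n)$ only through an affine map to $\mathbb R^n$, so they are constant along a family of parallel lines. On each line the output equals $\theta^\star$ at most once. Fubini's theorem and a union bound over $n$ prove the first claim for almost every $\theta^\star$.

For (a), group policies by the set of observed points that their curves contain. In the first case there are finitely many such sets. In the second, every $\theta\ne\theta^\star$ gives a finite subset of a countable set.

For (b), metrize the compact space $\Theta$ with diameter at most one. Fix nested finite Borel partitions whose level-$j$ cells have diameter at most $2^{-j}$. Let $V(D)$ be the compact set of parameters whose curves contain all observed points, and let $j(D)$ be the largest $j\le n$ with $\operatorname{diam}V(D)\le2^{-j}$. Set $\hat v(\theta|D)=1$ if the closure of the level-$j(D)$ cell of $\theta$ meets $V(D)$, and $0$ otherwise.

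In environment $\theta^\star$ we have $\hat v(\theta^\star|D_n)=1$. The sets $V(D_n)$ almost surely decrease to $\{\theta^\star\}$, so $j(D_n)\to\infty$. For $\theta\ne\theta^\star$, let $J$ be the first level at which the cell of $\theta$ is more than $2^{-J}$ from $\theta^\star$. On that cell, $\hat v$ is constant if $j(D)\le J$ and zero if $j(D)\ge J$. This proves consistency, and these cells together with $\{\theta^\star\}$ form the required partition. ∎

## 8. Conclusion

We have shown that almost sure global optimality is attainable whenever the feasible set is piecewise simple on every countable collection of datasets, although no single decomposition need exist and regularized maximization may fail. The condition cannot be restricted to finite collections, or to datasets from the true environment. We do not claim that it is necessary, we give no rate, and we do not know whether our proposal rule has a computable counterpart.

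## References

N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44(4), 1997.

S. Athey and S. Wager. Policy learning with observational data. *Econometrica*, 89(1), 2021.

G. M. Benedek and A. Itai. Nonuniform learnability. *Journal of Computer and System Sciences*, 48(2), 1994.

O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff. A theory of universal learning. In *STOC*, 2021.

L. Devroye. Automatic pattern recognition: A study of the probability of error. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 10(4), 1988.

M. Haddouche and O. Sakhi. Sequential off-policy learning with logarithmic smoothing. In *AISTATS*, 2026.

S. Hanneke and S. Moran. A theory of universal agnostic learning. arXiv:2601.20961, 2026.

L. Harrington, A. S. Kechris, and A. Louveau. A Glimm–Effros dichotomy for Borel equivalence relations. *Journal of the AMS*, 3(4), 1990.

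L. Harrington, D. Marker, and S. Shelah. Borel orderings. *Transactions of the AMS*, 310(1), 1988.

Y. Jin, Z. Ren, Z. Yang, and Z. Wang. Policy learning "without" overlap: Pessimism and generalized empirical Bernstein's inequality. arXiv:2212.09900, 2022.

A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

T. Kitagawa and A. Tetenov. Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 86(2), 2018.

E. Mbakop and M. Tabord-Meehan. Model selection for treatment choice: Penalized welfare maximization. *Econometrica*, 89(2), 2021.

Y. N. Moschovakis. *Descriptive Set Theory*. AMS, second edition, 2009.

J. Mycielski. Independent sets in topological algebras. *Fundamenta Mathematicae*, 55, 1964.

D. Precup, R. S. Sutton, and S. Singh. Eligibility traces for off-policy policy evaluation. In *ICML*, 2000.

H. P. Rosenthal. A characterization of Banach spaces containing $\ell^1$. *PNAS*, 71(6), 1974.

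P. S. Thomas and E. Brunskill. Data-efficient off-policy policy evaluation for reinforcement learning. In *ICML*, 2016a.

P. S. Thomas and E. Brunskill. Magical policy search: Data efficient reinforcement learning with guarantees of global optimality. In *European Workshop on Reinforcement Learning*, 2016b.

R. van Handel. The universal Glivenko–Cantelli property. *Probability Theory and Related Fields*, 155, 2013.

R. Zhan, Z. Ren, S. Athey, and Z. Zhou. Policy learning with adaptively collected data. arXiv:2105.02344, 2021.

## Appendix A. Theoretical Results

§A.1 states our assumptions and the published results that we use, and §A.2 explains when the assumptions hold. §A.3 proves Theorem 1. §A.4 derives a version that makes no assumption about an estimator.

### A.1 Definitions, Assumptions, and Tools

Write $[k]=\{1,\dots,k\}$.

**Definition 1 (Dimension).** *Let $a<b$. A set $C\subseteq\Theta$ $(a,b)$-shatters datasets $D^1,\dots,D^k$ if, for every $S\subseteq[k]$, some $\theta\in C$ has $\hat v(\theta|D^i)>b$ for $i\in S$ and $\hat v(\theta|D^i)<a$ for $i\notin S$. Its $(a,b)$-dimension on $\mathcal T\subseteq\mathcal D$ is the supremum of the $k\geq 0$ for which it shatters $k$ members of $\mathcal T$.*

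**Assumption 1 (Consistent OPE).** *For each $\theta$, $\hat v(\theta|D_n)\to v(\theta)$ in probability.*

**Assumption 2 (Piecewise finite dimension).** *For every countable $\mathcal T\subseteq\mathcal D$ and all $a<b$, $\Theta$ is a countable union of sets, called cells, of finite $(a,b)$-dimension on $\mathcal T$.*

**Assumption 3 (Flat cells or controlled overestimation).** *Either (i) the cells in Assumption 2 can always be taken to have dimension zero, or (ii) for every $\epsilon>0$,*
$$\sup_\theta\Pr\big(\hat v(\theta|D_n)>v(\theta)+\epsilon\big)\to0.$$

Let $\mathcal N=\mathbb N^{\mathbb N}$. A *parameter* $p$ is a finite tuple from $\mathcal N$. For each tuple length, enumerate the effectively closed sets of triples $(p,\theta,w)$ as $\Phi_0,\Phi_1,\dots$. The $\Sigma^1_1(p)$ subsets of $\mathcal N$ are the sets
$$W_i(p)=\{\theta:\exists w\ (p,\theta,w)\in\Phi_i\},$$
and similarly for subsets of $\mathcal N^k$. A set is $\Delta^1_1(p)$ if both it and its complement are $\Sigma^1_1(p)$.

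We use the following results. For (F1)–(F3), see Moschovakis (2009, Chapters 3–4) and Harrington et al. (1990).

**(F1)** The $\Sigma^1_1(p)$ sets are closed under finite intersections and projections. The $\Sigma^1_1(p,t)$ sets are their sections at $t$. Disjoint $\Sigma^1_1(p)$ sets are separated by a $\Delta^1_1(p)$ set. Any countably many analytic sets are $\Sigma^1_1(r)$ for a single $r\in\mathcal N$.

**(F2)** There are a coanalytic set $I$ of pairs $(p,i)$, an analytic set $B^+$, and a coanalytic set $B^-$ such that the sections $B^+_{p,i}$ and $B^-_{p,i}$ agree for $(p,i)\in I$. For each $p$, these sections are exactly the $\Delta^1_1(p)$ subsets of $\mathcal N$.

**(F3)** The *Gandy–Harrington topology* on $\mathcal N^k$, generated by its $\Sigma^1_1(p)$ subsets, refines the usual topology and satisfies the Baire category theorem. We say *$p$-open*, *$p$-dense*, and *$p$-meager* when referring to it.

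**(F4)** A well-founded analytic relation on a standard Borel space has countable rank (Kechris, 1995, Theorem 31.1).

**(F5)** If $X$ is standard Borel, $Y$ is Polish, and $Q\subseteq X\times Y$ is coanalytic with every section $Q_x$ nonmeager, then $Q$ contains the graph of a Borel map $X\to Y$ (Kechris, 1995, §36.F).

**(F6)** Every sequence of pairs $(A_j,B_j)$ of disjoint sets has a subsequence with one of two properties. Either no point lies in infinitely many $A_j$ and infinitely many $B_j$, or every finite intersection that takes one of $A_j,B_j$ for each index involved is nonempty (Rosenthal, 1974).

We also use the Kuratowski–Ulam theorem, the universal measurability and Baire property of analytic sets, and the fact that meagerness of the sections of a Borel set is a Borel condition (Kechris, 1995, §§8, 16, 21).

### A.2 Discussion of Definitions and Assumptions

Suppose that for each countable $\mathcal T$ there is a countable partition of $\Theta$ into separable metric spaces on which every $\hat v(\cdot|D)$, $D\in\mathcal T$, is $\hat K$-Lipschitz for some $\hat K>0$. Cut each part into countably many sets of diameter at most $(b-a)/\hat K$. These have dimension zero, so Assumptions 2 and 3(i) hold.

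In particular, the assumptions of Thomas and Brunskill imply ours whenever their partition serves all datasets. We allow the partition, the metric, and the constant to change with $\mathcal T$, and we drop their assumption on $v$.

The supremum in Assumption 3(ii) is outside the probability, so this is not a uniform convergence assumption. For IS with bounded weights it follows from Chebyshev's inequality, for every policy class.

### A.3 Primary Theoretical Result

**Theorem 1 (Global optimality).** *Suppose that Assumption 2 holds. There is a universally measurable proposal rule, depending only on $\Theta$ and $\hat v$, such that*
$$v(\mathrm{SPS}(D_n))\xrightarrow{\rm a.s.}v^\star$$
*in every environment in which Assumptions 1 and 3 hold. Given any other algorithm, the rule can be chosen so that this also holds in every environment in which that algorithm's performance converges to $v^\star$ in probability.*

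Steps 1–3 of the proof show that policies can be split by datasets only up to a countable ordinal rank. Steps 4–6 show that a policy better than all proposals would exceed that rank. The use of separation and of the Gandy–Harrington topology follows Harrington et al. (1988, 1990), and Step 5 adapts the generic Cantor sets of Mycielski (1964).

**Proof** Fix a Borel surjection $\mathcal N\to\Theta$, and a Borel injection $\mathcal D\to\mathcal N$ with a Borel left inverse. We may then treat both policies and datasets as points of $\mathcal N$, and the estimator as a Borel function $F(\theta,t)$ on $\mathcal N^2$. The assumptions are preserved.

If Assumption 3(i) holds, which depends only on $\hat v$, let $k_n=1$ for all $n\geq0$. Otherwise let $k_n=n+1$. Put $\mathbb K=\{k_n:n\ge0\}$. In Steps 1–5, fix rationals $0<a<b<1$. For $t\in\mathcal N^k$ and $S\subseteq[k]$, let
$$C_S(t)=\{\theta:F(\theta,t_i)>b\text{ for }i\in S,\ F(\theta,t_i)<a\text{ for }i\notin S\}.$$
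Choose closed sets $\hat C_{k,S}$ such that $\theta\in C_S(t)$ if and only if $(t,\theta,w)\in\hat C_{k,S}$ for some $w\in\mathcal N$.

We identify $x\in\mathcal N$ with a sequence $(x_0,x_1,\dots)$ in $\mathcal N$, using a recursive pairing under which the first $n$ entries of $x$ involve only $x_0,\dots,x_{n-1}$.

**Step 1: A countable bound on rank.** A *node* of length $n$ is a sequence $s=(S_0,\dots,S_{n-1})$ with $S_j\subseteq[k_j]$. An *attempt* of depth $n$ assigns a tuple $t_s\in\mathcal N^{k_{|s|}}$ to each node of length less than $n$, and a string $u_s\in\mathbb N^{|s|}$ to each node of length at most $n$. Each string must extend that of the parent node, and each of the closed sets
$$Z_s=\{x: x\text{ extends }u_s,\ (t_{s|j},x_0,x_{j+1})\in\hat C_{k_j,S_j}\text{ for all }j<|s|\}$$
must be nonempty. Extension of an attempt by one level is an analytic relation.

Suppose there were an infinite chain of extensions. Along each infinite branch of nodes, the sets $Z_s$ are nested, nonempty, and closed, with diameters tending to zero. They therefore share a point $x$, and the policy $x_0$ lies in every $C_{S_j}(t_{s|j})$ along that branch.

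Apply Assumption 2 to the countably many datasets in the chain. By the Baire category theorem on the space of branches, there are a cell and a node $s$ such that the branches whose policies lie in the cell are dense among the branches through $s$. That cell shatters $t_{s'}$ for every $s'$ extending $s$. This contradicts its finite dimension, or its zero dimension in case (i).

The relation is thus well-founded. By (F4), we can fix a countable ordinal $\alpha_0$ larger than the rank of the attempt of depth zero.

**Step 2: Kernels.** Define sets $K_\alpha(p)\subseteq\mathcal N$ for all $p$ by recursion on $\alpha\le\alpha_0$. Say that a set $B$ *$(\beta,k)$-splits over $p$* if there is $t\in\mathcal N^k$ such that
$$B\cap C_S(t)\cap K_\beta(p,t)\ne\emptyset\quad\text{for all }S\subseteq[k].$$
Let $\theta\in K_\alpha(p)$ if every $\Delta^1_1(p)$ set containing $\theta$ $(\beta,k)$-splits over $p$ for all $\beta<\alpha$ and $k\in\mathbb K$. Thus $K_0(p)=\mathcal N$, and the order of the entries of $p$ is irrelevant.

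By induction, $\{(p,\theta):\theta\in K_\alpha(p)\}$ is analytic for each tuple length. Indeed, by (F2), membership says that for each of the countably many $(i,\beta,k)$, either $(p,i)\notin I$, or $\theta\notin B^-_{p,i}$, or $B^+_{p,i}$ $(\beta,k)$-splits over $p$. Each alternative is analytic.

Choose $r$ so that all these relations and all $\hat C_{k,S}$ are $\Sigma^1_1(r)$. From now on, $p$ always has $r$ as an entry. We claim that
$$\text{every }\Sigma^1_1(p)\text{ set that meets }K_\alpha(p)\ \ (\beta,k)\text{-splits over }p,\text{ for all }\beta<\alpha,\ k\in\mathbb K.\tag{2}$$

To see this, let $Q$ be the $\Sigma^1_1(p)$ set of tuples $(\theta_S)_{S\subseteq[k]}$ for which some $t$ has $\theta_S\in C_S(t)\cap K_\beta(p,t)$ for all $S$. If a $\Sigma^1_1(p)$ set $A$ does not split, then $A\times\dots\times A$ misses $Q$. Each factor is disjoint from the $\Sigma^1_1(p)$ set of points that the other factors complete to a member of $Q$. By separation, we can therefore enlarge the factors one at a time to $\Delta^1_1(p)$ sets whose product still misses $Q$. Their intersection is a $\Delta^1_1(p)$ superset of $A$ that does not split. Hence $A$ misses $K_\alpha(p)$.

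**Step 3: The last kernel is empty.** For a leaf $s$ of an attempt of depth $n$, let $p_s=(r,t_{s|0},\dots,t_{s|n-1})$ and $A_s=\{x_0:x\in Z_s\}$. The set $A_s$ is $\Sigma^1_1(p_s)$. We show by induction on $\alpha\le\alpha_0$ that if $A_s$ meets $K_\alpha(p_s)$ at every leaf, then the attempt has rank at least $\alpha$.

Let $\beta<\alpha$. By (2), each leaf has a tuple $t_s\in\mathcal N^{k_n}$ such that, for every $S$, some $x\in Z_s$ has $x_0\in C_S(t_s)\cap K_\beta(p_s,t_s)$. Membership in $Z_s$ does not involve $x_{n+1}$, so we may reset $x_{n+1}$ to obtain $(t_s,x_0,x_{n+1})\in\hat C_{k_n,S}$. Assign the first $n+1$ entries of $x$ to the child $(s,S)$. This extends the attempt, and the extension has rank at least $\beta$ by induction. Since $\beta<\alpha$ was arbitrary, the claim follows.

Applying the claim to the attempt of depth zero gives
$$K_{\alpha_0}(r)=\emptyset.\tag{3}$$

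**Step 4: Further parameters remove little from a kernel.** We first verify that
$$\text{a }p\text{-meager set }M\subseteq\mathcal N\text{ is }(p,t)\text{-meager for all }t\in\mathcal N^k\text{ outside a }p\text{-meager set.}\tag{4}$$

Let $O\subseteq\mathcal N$ be $p$-open and $p$-dense, and let $W\subseteq\mathcal N^k\times\mathcal N$ be $\Sigma^1_1(p)$. By (F1) and countability, it suffices to show that
$$X=\{t:W_t\ne\emptyset,\ W_t\cap O=\emptyset\}$$
is nowhere $p$-dense. Take a nonempty $\Sigma^1_1(p)$ set $U\subseteq\mathcal N^k$. If $\bigcup_{t\in U}W_t$ is empty, then $U$ misses $X$. Otherwise this union is a nonempty $p$-open set, so it meets a $\Sigma^1_1(p)$ set $O'\subseteq O$. Then $\{t\in U:W_t\cap O'\ne\emptyset\}$ is a nonempty $p$-open subset of $U$ that misses $X$. This proves (4).

We now show by induction on $\alpha\le\alpha_0$ that, for all $p$ and every further tuple $q$,
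$$K_\alpha(p)\setminus K_\alpha(p,q)\text{ is }p\text{-meager.}\tag{5}$$

The difference is covered by countably many sets $K_\alpha(p)\cap B$, where $B$ is Borel and fails to $(\beta,k)$-split over $(p,q)$ for some $\beta<\alpha$ and $k\in\mathbb K$. Suppose that one of these is not $p$-meager. Since $K_\alpha(p)$ is $p$-open and $B$ has the Baire property in this topology, there is a nonempty $\Sigma^1_1(p)$ set $A\subseteq K_\alpha(p)$ such that $A\setminus B$ is $p$-meager.

By (2), the tuples $t$ witnessing that $A$ $(\beta,k)$-splits over $p$ form a nonempty $p$-open set. By (F3) and (4), we can choose one for which $A\setminus B$ is $(p,t)$-meager. By induction, $K_\beta(p,t)\setminus K_\beta(p,t,q)$ is also $(p,t)$-meager.

For each $S$, these two meager sets cannot cover the nonempty $(p,t)$-open set $A\cap C_S(t)\cap K_\beta(p,t)$. Hence $B\cap C_S(t)\cap K_\beta(p,q,t)\ne\emptyset$ for every $S$. This contradicts the choice of $B$ and proves (5).

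**Step 5: Measures that detect category.** For $t\in\mathcal N^k$, define
$$g_t(\theta)=\min\Big\{1,\ \big(a-\max_{i\le k}F(\theta,t_i)\big)_+\Big\}.$$
For every index $i$, integer $k\ge1$, and rational $\delta>0$, we construct a probability measure $\mu=\mu(p,i,k,\delta)$ on $\mathcal N$. It can be sampled by a universally measurable function of $p$ and a seed. Whenever $W_i(p)\ne\emptyset$, it satisfies, for all $t\in\mathcal N^k$,
$$\int g_t\,d\mu>\delta\quad\Longrightarrow\quad W_i(p)\cap\{g_t>0\}\text{ is not }p\text{-meager.}\tag{6}$$
If $W_i(p)=\emptyset$, we let $\mu$ be a fixed point mass.

*Compactness.* Take any sequence of datasets $d_j$, rationals $a'<b'$, and one of the corresponding cells from Assumption 2. Apply (F6) to the subsets of that cell on which $F(\cdot,d_j)>b'$ and $F(\cdot,d_j)<a'$. Finite dimension excludes the second alternative, for every subsequence. Diagonalizing over all rational pairs and their cells gives a subsequence along which $F(\theta,d_j)$ converges in $[-\infty,\infty]$ for every $\theta$. Consequently, for fixed $k$, every sequence of functions $g_t$ has a pointwise convergent subsequence.

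*Parameterizing $W_i(p)$.* Let $T(p,i)$ be the tree of finite sequences $((i_1,\sigma_0),\dots,(i_n,\sigma_{n-1}))$ with $i_1=i$ for which
$$Z=\{x:x\text{ extends }\sigma,\ (p,x_0,x_j)\in\Phi_{i_j}\text{ for }1\le j\le n\}$$
is nonempty. The root has a child because $W_i(p)\ne\emptyset$.

Let $O$ be $p$-open and $p$-dense. At a node of length $n\geq1$, the set $\{x_0:x\in Z\}$ is nonempty and $p$-open, so it meets some $W_{i'}(p)\subseteq O$. Resetting $x_{n+1}$ as in Step 3 shows that the node has a child with $i_{n+1}=i'$. In particular, the tree has no leaves.

For any nonempty tree $T$ on $\mathbb N^2$ without leaves, let $w\in\mathcal N$ select a branch as follows. At level $n$, take the child coded by $w(n)$ if it is in $T$, and the least child in $T$ otherwise. The entries $\sigma_n$ along this branch form a point $x$, and we set $z_T(w)=x_0$. This map is Borel in $(T,w)$.

For $T=T(p,i)$, the point $x$ belongs to every closed set $Z$ along its branch. Thus $z_T$ takes values in $W_i(p)$, and $z_T^{-1}(O)$ contains a dense open set for every $O$ as above. It follows that preimages of $p$-meager sets under $z_T$ are meager in the usual topology. Finally, membership of a node in $T(p,i)$ is analytic in $p$, so $p\mapsto T(p,i)$ is universally measurable.

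*Choosing the measure.* Let $\nu$ be the fair coin measure on $2^{\mathbb N}$. Let $\mathcal E$ be the Polish space of continuous maps $2^{\mathbb N}\to\mathcal N$ with the uniform metric. Fix a nonempty tree $T$ without leaves, write $h_t=g_t\circ z_T$, and let
$$Y_T=\Big\{e\in\mathcal E:\ \text{for some }t\in\mathcal N^k,\ \{h_t>0\}\text{ is meager and }\int h_t\circ e\,d\nu>\delta\Big\}.$$
This set is analytic jointly in $T$ and $e$. We claim that it is not comeager.

Suppose that it is. For any dense open subset of $\mathcal N$, the maps whose range lies in it form a dense open subset of $\mathcal E$. So if $t$ witnesses $e\in Y_T$, then $h_t\circ e'=0$ for comeager many $e'$. By the Kuratowski–Ulam theorem, the analytic set
$$R=\Big\{(e,e'):\ \text{for some }t,\ \int h_t\circ e\,d\nu>\delta\text{ and }\int h_t\circ e'\,d\nu=0\Big\}$$
is comeager in $\mathcal E^2$.

For each $j$, restricting a map to the halves $\{\omega_j=0\}$ and $\{\omega_j=1\}$, and deleting coordinate $j$, is a homeomorphism $\mathcal E\to\mathcal E^2$. Some $e$ is therefore mapped into $R$ for every $j$. We obtain tuples $t^j$ such that $h_{t^j}\circ e$ has integral above $\delta/2$ and vanishes almost everywhere on $\{\omega_j=1\}$.

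By compactness, a subsequence of these functions converges pointwise. Almost every $\omega$ has $\omega_j=1$ infinitely often along that subsequence, so the limit is zero almost everywhere. This contradicts bounded convergence and proves the claim.

By (F5), there is a Borel choice $e_T\notin Y_T$. Let $\mu$ be the image of $\nu$ under $z_T\circ e_T$, where $T=T(p,i)$. If $W_i(p)\cap\{g_t>0\}$ is $p$-meager, then $\{h_t>0\}$ is meager, and so $\int g_t\,d\mu\le\delta$. This proves (6).

**Step 6: A successful proposal rule.** The rule draws $(a,b,i,k,\delta)$ and a finite, possibly empty, list of sample sizes from a fixed distribution that gives every choice positive probability. It reads independent datasets of those sizes and appends them to $r=r_{a,b}$ to form $p$. We call such a $p$ a *sampled parameter*. The rule returns a draw from $\mu(p,i,k,\delta)$.

Fix an environment satisfying Assumptions 1 and 3, and suppose that the rule is not successful. Then there are a policy $\theta^\star$ and rationals $0\le\ell<a<b<v(\theta^\star)$ such that the proposal almost surely has performance at most $\ell$. Hence, for every list of sample sizes, almost surely all the measures $\mu(p,i,k,\delta)$ are concentrated on $\{v\le\ell\}$. Put $\delta=(a-\ell)/4$. We prove by induction on $\alpha\le\alpha_0$ that
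$$\theta^\star\in K_\alpha(p)\quad\text{almost surely, for every list of sample sizes.}\tag{7}$$

Fix such a list. For $k\in\mathbb K$ and $N\ge1$, let $t=(t_1,\dots,t_k)$ be fresh independent datasets of size $N$, and write $t_S=(t_j)_{j\in S}$. Each $(p,t_S)$ is itself a sampled parameter. By induction, Fubini's theorem, and countability, almost every $p$ has the following property. For all $\beta<\alpha$, $k$, $N$, and $S$, almost surely in $t$, we have $\theta^\star\in K_\beta(p,t_S)$ and all measures attached to $(p,t_S)$ are concentrated on $\{v\le\ell\}$.

Fix such a $p$, a $\Delta^1_1(p)$ set $B\ni\theta^\star$, an ordinal $\beta<\alpha$, and $k\in\mathbb K$. We must show that $B$ $(\beta,k)$-splits over $p$. For $S\ne[k]$, let
$$A_S=B\cap K_\beta(p,t_S)\cap\{\theta:F(\theta,t_j)>b\text{ for all }j\in S\}.$$
This is the section at $t_S$ of a fixed $\Sigma^1_1(p)$ set, so $A_S=W_i(p,t_S)$ for an index $i$ that does not depend on $t$ or $N$. Define
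$$\mu_S=\mu\big((p,t_S),i,k-|S|,\delta\big),\qquad X_S=\mu_S\Big\{\theta:F(\theta,t_j)>\frac{a+\ell}2\text{ for some }j\notin S\Big\}.$$
The datasets $t_j$ with $j\notin S$ are independent of $\mu_S$. Therefore
$$\mathbf E[X_S]\le k\,\mathbf E\int q_N\,d\mu_S,\qquad\text{where }q_N(\theta)=\Pr\Big(\hat v(\theta|D_N)>\frac{a+\ell}2\Big).$$

The right side tends to zero as $N\to\infty$. Under Assumption 3(ii), this is because $q_N\to0$ uniformly on $\{v\le\ell\}$. Under Assumption 3(i), we have $k=1$ and $S=\emptyset$, so $\mu_S$ does not depend on $N$, and Assumption 1 and bounded convergence apply. Assumption 1 also shows that $F(\theta^\star,t_j)>b$ for all $j$ with probability tending to one.

For large $N$, we can thus fix a realization of $t$ such that
$$\theta^\star\in B\cap C_{[k]}(t)\cap K_\beta(p,t),$$
and such that $\theta^\star\in A_S$ and $X_S<1/2$ for all $S\ne[k]$. For each such $S$,
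$$\int g_{t_{[k]\setminus S}}\,d\mu_S\ \ge\ (1-X_S)\frac{a-\ell}2\ >\ \delta.$$
By (6), the set $B\cap C_S(t)\cap K_\beta(p,t_S)$ is not $(p,t_S)$-meager. By (5), applied with $q=t_{[k]\setminus S}$, it meets $K_\beta(p,t)$. So $t$ witnesses that $B$ splits, which proves (7).

Taking $\alpha=\alpha_0$ and the empty list in (7) contradicts (3). The rule is therefore successful.

To accommodate another algorithm, also let the rule, with positive probability for each $N$, return that algorithm's output on $N$ fresh trajectories with a fresh seed. The enlarged rule is then also successful wherever that algorithm converges in probability.

**Step 7: Selection.** Let $v_m(\theta)$ be the mean of (1). Then $v_m(\theta)\uparrow v(\theta)$ for each $\theta$. The candidates are independent of the even-numbered trajectories, so Hoeffding's inequality gives
$$\Pr\Big(\max_{0\le j\le m}|\tilde v_m(\theta^{(j)})-v_m(\theta^{(j)})|>m^{-1/8}\Big)\le2(m+1)e^{-2m^{1/4}}.$$
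These probabilities are summable, and each candidate is on the shortlist for all large $n$. By the Borel–Cantelli lemma, almost surely, for every $j$ and all large $n$,
$$v(\mathrm{SPS}(D_n))\ge v_m(\mathrm{SPS}(D_n))\ge v_m(\theta^{(j)})-2m^{-1/8}.$$
Thus $\liminf_n v(\mathrm{SPS}(D_n))\ge\sup_jv(\theta^{(j)})$. Because the candidates are independent draws from a successful rule, this supremum almost surely equals $v^\star$. ∎

### A.4 A Condition on the Policies Alone

**Corollary 1.** *Let the action set be finite. Suppose that for every $\eta>0$ and every countable set of history–action pairs, $\Theta$ is a countable union of cells whose action probabilities have finite fat-shattering dimension at scale $\eta$ on that set. Then there is a proposal rule for which $v(\mathrm{SPS}(D_n))\xrightarrow{\rm a.s.}v^\star$ in every environment.*

This covers countable unions of classes of finite Natarajan dimension, such as neural networks with step activations. It also covers uniformly Lipschitz parameterizations over separable spaces, and the tag class. No bound on the importance weights is needed.

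**Proof** Write $\pi(\tau)$ for the product of the action probabilities of $\pi$ along $\tau$. For each integer $M\ge1$, let $\hat v^M(\theta|D)$ be the average over $D$ of
$$\pi_\theta(\tau)\min\{M,\,G(\tau)/\bar\pi(\tau)\},$$
taken to be zero if $\bar\pi(\tau)=0$. Its mean $v^M(\theta)$ increases to $v(\theta)$ as $M\to\infty$. Hoeffding's inequality gives Assumptions 1 and 3(ii) with $v^M$ in place of $v$.

To verify Assumption 2, fix $\mathcal T$ and $a<b$, and put $\eta=(b-a)/(2M(L+1))$. Take cells of finite fat-shattering dimension at scale $\eta/8$ on the pairs that occur in $\mathcal T$. Suppose that a cell shatters $k$ datasets, and fix $2^k$ witnessing policies.

By Hoeffding's inequality and a union bound, each of these datasets can be replaced by $O(k)$ of its trajectories, with repetition, while changing each witness's estimate by at most $(b-a)/4$. Any two witnesses then differ in $\pi_\theta(\tau)$ by more than $(b-a)/(2M)$ on some retained trajectory. Hence they differ by more than $\eta$ on one of $O(k^2)$ retained history–action pairs.

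For a $[0,1]$-valued class of finite fat-shattering dimension at scale $\eta/8$, any family that is pairwise more than $\eta$ apart in the maximum norm on $N$ points has size $\exp(O(\log^2N))$ (Alon et al., 1997). So $2^k\le\exp(O(\log^2k))$, with constants depending only on the cell, $M$, $L$, and $b-a$. This bounds $k$.

Steps 1–6 use only that the target function is Borel, takes values in $[0,1]$, and satisfies the assumptions. They therefore give a rule that is successful for $v^M$ in every environment. Mix these rules over $M$ with positive weights. Since $v^M\le v$ and $\sup_M\sup_\theta v^M(\theta)=v^\star$, the mixture is successful for $v$, and Step 7 applies. ∎
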